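# Random asynchronous opinion dynamics on the $k$-nearest-neighbors graph converges for $n<3k$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n$ agents who, one at a time and in random order, adopt the average of the $k$ opinions nearest to their own. Rossi and Frasca proved that scalar opinions reach consensus almost surely when $n<2k$. We prove almost sure convergence to an equilibrium when $n<3k$, a range in which the limit may consist of two clusters with further agents between them. The result holds for every initial condition in every finite-dimensional normed space, provided that the selection probabilities are bounded away from zero and that equilibria may resolve ties in any way. For all $n$ and $k$, if every agent updates infinitely often, we also show that the convex hull of the opinions shrinks to a polytope whose vertices each attract at least $k$ agents. We do not settle the convergence of all opinions for $n\ge 3k$.

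## 1 Introduction

In many models of social influence, the opinions themselves decide who listens to whom. Rossi and Frasca [1] proposed a model of limited attention: one agent at a time, out of $n$, moves to the average of the $k$ opinions nearest to its own. Such influence need not be mutual, so convergence theorems that assume balanced interactions [2] do not directly apply. Nor can convergence be taken for granted without reciprocity, since the heterogeneous Hegselmann–Krause model can cycle [3].

The main theorem of [1] gives almost sure consensus for scalar opinions and independent uniform updates when $n<2k$. The same authors later let each agent choose its neighbors from a random sample of size $m$, and proved consensus for $n>2(m-k)$ [4]. For the original model, where $m=n$, this is again $n<2k$. Convergence for every population size is known in related models where each agent follows a single neighbor [5, 6]. We know of no published convergence theorem for general $k$ that covers $n\ge 2k$.

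Beyond $2k$, consensus can fail, and equilibria need not even consist of clusters. Adapting Example 1 of [1], take $k=5$ and $n=14$, with five agents at each of $0$ and $1$ and two agents at each of $2/5$ and $3/5$. Nobody moves, although the four intermediate agents listen to opinions different from their own.

We prove three results, for opinions in any finite-dimensional normed space.

1. For all $n$ and $k$, if every agent updates infinitely often, the convex hull of the opinions shrinks to a polytope with at most $n/k$ vertices (Theorem 2). This already contains the theorem of [1].
2. Our main result is that for $n<3k$, under random selection with probabilities bounded away from zero, all opinions converge almost surely (Theorem 16).
3. If moreover $n<8k/3$, the limit is clustered unless some agent ends exactly halfway between two clusters. The constant $8/3$ is optimal (Corollary 17).

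As in [1], randomness serves only to make chosen update sequences occur infinitely often. The same principle underlies weak acyclicity in games [7] and the analysis of the heterogeneous Deffuant–Weisbuch model [8]. Shrinking convex hulls are also a standard tool [9].

The proof in [1] contracts the diameter, which is impossible once two clusters have formed. We instead merge the intermediate agents into as few groups as possible, and show that each group then has at most two possible neighborhoods. This step resembles the fact that orbits of the doubling map contained in a semicircle are ordered like rotations [10], although we use no result from that theory. An inequality between the displacement of a group and that of the boundary of its neighborhood then excludes persistent oscillation.

## 2 The dynamical model

Fix $1\le k\le n$ and a norm on $\mathbb R^d$. Agent $i\in\{1,\dots,n\}$ has opinion $x_i\in\mathbb R^d$. A *neighbor set* of $i$ is a set $N$ of $k$ agents such that $\|x_j-x_i\|\le\|x_l-x_i\|$ whenever $j\in N$ and $l\notin N$. At time $t$, the agent $i=I(t)$ takes a neighbor set $N$ and sets
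$$x_i(t+1)=\frac1k\sum_{j\in N}x_j(t).$$
The other opinions stay fixed. Ties may be broken by any rule, for instance by lowest index as in [1].

A configuration is an *equilibrium* if every agent has a neighbor set whose average is its own opinion. We allow any neighbor set here because a fixed tie rule need not survive passage to a limit. A configuration is *clustered* if each of its opinions is shared by at least $k$ agents.

The schedule is *fair* if every agent is selected infinitely often. It is *random* if, for some $\beta>0$,
$$\mathbb P(I(t)=i\mid\mathcal F_t)\ge\beta\qquad\text{for all } i,t, \tag{1}$$
where $(\mathcal F_t)$ is a filtration for which $x(t)$ and $I(0),\dots,I(t-1)$ are $\mathcal F_t$-measurable. Independent uniform selection satisfies (1).

## 3 Extreme clusters

We first observe that a tight set of $k$ or more agents cannot disperse.

**Lemma 1.** *If a set of at least $k$ agents lies in the closed ball $B(v,\varepsilon)$ at some time, it remains in $B(v,3^{n-k}\varepsilon)$ forever.*

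*Proof.* Let a set $S$ of at least $k$ agents lie in $B(v,r)$. As long as no other agent is in $B(v,3r)$, the members of $S$ have all their neighbors in $S$, so they stay in $B(v,r)$. When another agent is in $B(v,3r)$, add it to $S$ and triple $r$. This happens at most $n-k$ times. ∎

The convex hulls of the opinions are nested. Let $K$ be their intersection. It contains every accumulation point of every opinion.

**Theorem 2.** *For all $1\le k\le n$ and every fair schedule, $K$ is a polytope with at most $\lfloor n/k\rfloor$ vertices. Each vertex is the limit of at least $k$ opinions. Any opinion that accumulates at a vertex converges to it.*

*Proof.* Let $v$ be an extreme point of $K$. At every time, $v$ is a convex combination of the opinions. Passing to a subsequence and using extremality, we find an agent $i$ and times $t_m\to\infty$ with $x_i(t_m)\to v$.

Let $s_m$ be the time of the last update of $i$ before $t_m$, so that $s_m\to\infty$. Along a further subsequence, the neighbor set $S$ used at time $s_m$ is constant and its opinions converge. Their limits lie in $K$ and have average $v$, so they all equal $v$. By Lemma 1, the opinions of $S$ converge to $v$. If $x_j(t)$ accumulates at $v$, apply Lemma 1 to $S\cup\{j\}$.

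Distinct extreme points have disjoint sets $S$, and $K$ is the convex hull of its extreme points. ∎

In particular, $n<2k$ implies consensus under every fair schedule.

## 4 The dynamics between two clusters

Call a trajectory *rich* if, for every accumulation point $z$ of $x(t)$ and every agent $i$, there are times $t_m\to\infty$ with $x(t_m)\to z$ and $I(t_m)=i$. A rich trajectory is fair.

**Standing assumption for Lemmas 3–15.** We have $n<3k$, and we fix a rich trajectory that does not converge. The proof of Theorem 16 will show that this is impossible.

By Theorem 2, $K$ is a segment. After rescaling the norm, we identify it with $[0,1]$. Let $F$ be the set of agents that converge to neither endpoint, so that
$$\nu:=|F|\le n-2k<k.$$
Let $\Omega$ be the set of accumulation points of $(x_i(t))_{i\in F}$. By Theorem 2 it is a compact subset of $(0,1)^F$, and by assumption it has more than one point. From now on, agents are members of $F$ unless stated otherwise.

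### 4.1 Thresholds and windows

Given $x\in(0,1)^F$, we place the following *thresholds* on the line:

- the *entry* of each agent $j$, at $x_j/2$, with mass $x_j$;
- $k-\nu$ *central* thresholds, at $1/2$, each with mass $1$;
- the *exit* of each agent $j$, at $(1+x_j)/2$, with mass $1-x_j$.

The total mass is $k$. Each agent *owns* its entry and its exit. A pair $(i,\theta)$ of an agent and a threshold *involves* $i$ and the owner of $\theta$. It is a *tie* if $\theta$ is located at $x_i$.

A *window* of $i$ is a set $W$ of thresholds that contains all those below $x_i$ and none above. It *sees* $j$ if it contains the entry of $j$ but not its exit. Its mass divided by $k$ is
$$m_W(x)=\frac1k\Big(q_W+\sum_{j\text{ seen by }W}x_j\Big),\qquad q_W\in\{0,\dots,k\}. \tag{2}$$
An *update* of $i$ replaces $x_i$ by $m_W(x)$ for some window $W$ of $i$.

When the agents outside $F$ sit at their limits, every neighbor set of $i$ gives such an update. Indeed, if $x_i<1/2$, a neighbor set contains all $j\in F$ with $x_j<2x_i$, possibly some with $x_j=2x_i$, and is completed by agents at $0$. The case $x_i>1/2$ is symmetric. If $x_i=1/2$, a neighbor set contains $F$ and $k-\nu$ agents from the endpoints.

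The reflection $x\mapsto 1-x$ exchanges entries with exits and replaces windows by their complements. Every definition and statement below therefore has a mirror image, which we use freely.

**Lemma 3.** *Let $x\in\Omega$.*

*(a) Every agent has an update leading from $x$ to a point of $\Omega$.*

*(b) Some agent has an update leading from $x$ to a different point of $\Omega$.*

*Proof.* For (a), use richness and pass to a subsequence with a constant neighbor set. It is still a neighbor set in the limit.

For (b), let $\varepsilon>0$ be small. The opinions of $F$ leave the $\varepsilon$-neighborhood of $x$, in the maximum norm over agents, infinitely often. A limit of these steps is an update from $z\in\Omega$ to $z'\in\Omega$, by an agent $i$ with a window $W$, such that $\|z-x\|_\infty\le\varepsilon\le|z'_i-x_i|$. By (2), $|m_W(z)-m_W(x)|\le\nu\varepsilon/k<\varepsilon$, so $m_W(x)\ne x_i$. Now let $\varepsilon\to0$ along a sequence with constant $i$ and $W$. ∎

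We can thus choose who updates, but not how ties are resolved. To keep track of ties, let $s(x)$ list the signs of $x_i-\theta$ over all pairs $(i,\theta)$. A *state* is a point $(x,s)$ of the compact set
$$\Gamma=\overline{\{(x,s(x)):x\in\Omega\}}.$$
In a state, $s$ can differ from $s(x)$ only at ties. Let $W_i$ be the set of thresholds with positive sign for $i$.

Applying Lemma 3(a) to approximating points and taking a limit, we can update any agent $i$ in any state and obtain a state. The window used contains $W_i$ and no threshold of negative sign. Signs of pairs not involving $i$ are unchanged. Updates of states are always meant in this sense.

### 4.2 Gathering agents

For a nonempty set $C\subseteq F$, let $\gamma_C(W)$ be the mass of the thresholds in $W$ not owned by members of $C$, divided by $k-|C|$. If $W$ sees all of $C$, then
$$k\,m_W(x)=\sum_{j\in C}x_j+(k-|C|)\,\gamma_C(W). \tag{3}$$
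For a number $y$, write $\gamma_C(y)$ when $W$ consists of the thresholds strictly below $y$. This function is nondecreasing, left-continuous and at most $1$.

If $y<1/2$, a window of an agent at $y$ consists of entries of mass at most $2y$. Since $\nu<k$, we get $m_W<2y$ and $\gamma_C(W)<2y$. As all positions are less than $1$, an update from any position $y$ lands below $2y$. Note also that a leftmost member of $C$ sees all of $C$ whenever $\max_C x<2\min_C x$.

Call $C$ *ripe* (to the right) if $\gamma_C(W_i)>\max_C x$ for all $i\in C$. To *gather* $C$ is to update a leftmost member of $C$ over and over, and pass to the limit.

**Lemma 4.** *(a) Let $C$ be ripe and let $y^*=\inf\{y>\min_C x:\gamma_C(y)\le y\}$. When $C$ is gathered, every update goes right, and all members tend to $y^*$ from strictly below. Moreover, $y^*=\gamma_C(y^*)\ge\gamma_C(W_i)$ for $i\in C$. In the limit state, pairs involving $C$ have the nonzero signs obtained by placing $C$ just below $y^*$.*

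*(b) Let $C$ be any set, with $y=\min_C x$. Suppose that a member at $y$ is updated to $y_1>y$, where $y_1\ge\max_C x$. Then update each other member at $y$ once. If they all go right, $C$ becomes ripe. They do all go right if initially $x_i=y$ and $\gamma_C(W_i)\ge y$ for all $i\in C$.*

*Proof.* (a) Monotonicity and left-continuity give $\gamma_C(y^*)=y^*$. Ripeness gives $y^*>\max_C x$, hence $y^*\ge\gamma_C(W_i)$. By the bounds above, $\max_C x<2\min_C x$ holds initially and persists, so (3) applies at each step.

Let the updating member be at $y<y^*$ and use $W$. Then $y<\gamma_C(W)\le y^*$. The first inequality follows from ripeness if $y$ is the initial minimum, and from the definition of $y^*$ otherwise. By (3), the new position lies in $(y,y^*)$.

The successive minima $y_t$ therefore increase to a limit $y_\infty\le y^*$, which they never attain. The step lengths tend to zero and are at least $(\gamma_C(y_t)-y_t)(k-|C|)/k$. Left-continuity gives $\gamma_C(y_\infty)\le y_\infty$, so $y_\infty=y^*$. The signs are eventually constant, as described.

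(b) Since $y_1<2y$, the window $W$ used sees $C$. Before the update, $\sum_{C}x_j<|C|y_1$, so (3) gives $y_1<\gamma_C(W)\le p:=\gamma_C(y+)$. By (3), the subsequent updates also land below $p$. All members then lie in $(y,p)$ and have $\gamma_C(W_i)\ge p$. The last claim also follows from (3). ∎

**Lemma 5.** *Some point of $\Omega$ has no ties.*

*Proof.* Fix $x^0\in\Omega$. Let $Z$ be the finite set of numbers $kx^0_b-\sum_{j\in T}x^0_j-q$, where $b\in F$, $T\subseteq F$ and $q\in\{0,\dots,k\}$. Starting from $U=\emptyset$, we enlarge $U\subseteq F$ while maintaining a point $x\in\Omega$ such that:

- $x=x^0$ outside $U$;
- no tie involves $U$;
- no nonempty subset of $U$ has its sum of positions in $Z$.

Suppose some $b\notin U$ has an update to a different point of $\Omega$. By Lemma 4 with $C=\{b\}$, it can run through infinitely many positions. Only finitely many are forbidden, so $b$ can join $U$. Lemma 3(b) provides the first such step.

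Suppose we get stuck with $\emptyset\ne U\ne F$. By Lemma 3(a), each $b\notin U$ has a window that leaves it in place. By (2) and the choice of $Z$, this window sees nobody in $U$. In particular, $x_b\ne1/2$.

By symmetry, some agent outside $U$ lies below $1/2$. Let $b$ be the rightmost one. As $\nu<k$, it sees an agent $b'\notin U$ to its right, so $1/2<x_{b'}\le2x_b$. Any $j\in U$ is unseen by $b$, so $x_j\ge2x_b\ge x_{b'}$. Then $b'$ sees $j$, a contradiction. ∎

### 4.3 Groups

A *group* is the set of agents at one position. A state is *grouped* if no sign is zero and the sign of $(i,\theta)$ depends only on the group of $i$, the kind of $\theta$, and the group of its owner. We say that the agents outside $C$ are grouped if this holds for the pairs not involving $C$.

Grouped states exist by Lemma 5. Let $g$ be the least number of groups in a grouped state, and call a grouped state with $g$ groups *minimal*.

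**Lemma 6.** *Suppose that $C$ is ripe and the agents outside $C$ are grouped, in $r$ groups. Then $r\ge g-1$. If $r=g-1$, gathering $C$ produces a minimal state in which $C$ is a group.*

*Proof.* We use induction on $r$. If no outside group sits at $y^*$, gathering produces a grouped state with $r+1$ groups, and we are done. If a group $B$ sits at $y^*$, we make $C\cup B$ ripe by updating only its members. Induction then gives $r\ge g$.

Let $W$ be the set of thresholds strictly below $y^*$. If the window of $B$ is larger than $W$, update a member of $B$ in the limit state and apply Lemma 4(b). If it equals $W$, stop the gathering at a late stage and update each member of $B$ once. All of $C\cup B$ then lies just below $y^*=\gamma_{C\cup B}(W)$. ∎

In particular, starting from a minimal state, a union of two groups cannot be made ripe by updating its own members.

In a grouped state, each group $A$ has a single window $W_A$, and we call $m_{W_A}(x)$ its *target*. The group is *at rest* if its target equals its position $x_A$. Otherwise it is ripe in the direction of its target, and we call its gathering a *move*. A move leaves $A$ at rest.

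**Lemma 7.** *(a) In a minimal state, distinct groups have distinct windows.*

*(b) A move takes a minimal state to a minimal state with the same groups in the same order.*

*(c) There is $\delta>0$ such that, in every minimal state, a group at rest is at distance at least $\delta$ from the other groups.*

*Proof.* (a) Suppose that $x_A<x_B$ and both groups have window $W$. No threshold lies strictly between them. Put $p=\gamma_{A\cup B}(W)$. If $p\notin[x_A,x_B]$, the union is already ripe in one direction. Otherwise we may assume, by symmetry, that $x_A<p\le x_B$. Then $\gamma_B(W)$ lies strictly between $x_A$ and $p$, and gathering takes $B$ to that point. At a late stage all of $A\cup B$ lies below $p$, so the union is ripe. This contradicts Lemma 6.

(b) By Lemma 6, we need only show that a group $A$ moving right cannot pass the next group $B$. If it did, consider the first update landing at or beyond $x_B$. Lemma 4(b) would make $A\cup B$ ripe.

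(c) Otherwise, up to reflection, there is a convergent sequence of minimal states, with constant groups and signs, in which $A$ is at rest and $x_B-x_A\downarrow0$. In the limit, (a) shows that the target of $B$ exceeds the common position.

In each state of the sequence, update one member of $B$, then every other member of $A\cup B$ once. Pass to a subsequence with constant windows and signs. By Lemma 4(b), the limiting updates make $A\cup B$ ripe. Ripeness consists of strict inequalities, so it also holds for late terms of the sequence. This contradicts Lemma 6. ∎

Fix a minimal state, and decrease $\delta$ so that its gaps are at least $\delta$. Let $\mathcal R$ be the set of minimal states with the same ordered groups and all gaps at least $\delta$. Then $\mathcal R$ is nonempty, compact and closed under moves.

Number the groups $1,\dots,g$ from left to right. Give group $i$ the *weight* $w_i$, equal to its size divided by $k$. The total weight is less than $1$.

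**Lemma 8.** *In any state, let the members of $C$ share a position $y$. Suppose that all thresholds of nonnegative sign for them are entries of agents in a set $T$. Then $|T\setminus C|\ge(k-|C|)/2$. Consequently, in every state of $\mathcal R$, group $i$ sees other groups of total weight at least $(1-w_i)/2$.*

*Proof.* Suppose the first claim fails. For each $y'\in(0,y]$, the entries of $T\setminus C$ located at or below $y'$ have total mass less than $(k-|C|)y'$. Thus $C$ is ripe to the left, and gathering takes it to $0$. This contradicts the compactness of $\Omega\subset(0,1)^F$.

In a grouped state, a window contains either none or all of the central thresholds. The first claim and its mirror image cover these two cases. ∎

In $\mathcal R$, the thresholds form $2g+1$ classes at strictly increasing locations: the entries of groups $1,\dots,g$, the central thresholds, and the exits of groups $1,\dots,g$. The window of group $i$ consists of the first $c_i$ classes. It sees group $j$ exactly when $j\le c_i\le g+j$.

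**Lemma 9.** *In every state of $\mathcal R$, each group sees itself and its adjacent groups. There is $\rho\in\{0,\dots,g-1\}$ such that*
$$c_i\in\{i+\rho,\ i+\rho+1\}$$
*for all groups $i$ and all states of $\mathcal R$.*

*Proof.* Lemma 7(a) gives $c_1<\dots<c_g$. By Lemma 8, each group sees another, so $c_1\ge2$ and $c_g\le2g-1$. Hence $i+1\le c_i\le g+i-1$, which proves the first claim.

Each group sees total weight greater than $1/2$, including its own. Thus group $1$ in one state and group $g$ in any other state see a common group. It follows that $\max_{\mathcal R}c_g\le\min_{\mathcal R}c_1+g$. Take $\rho=\min_{\mathcal R}c_1-1$. ∎

### 4.4 Escape from equilibria

A state of $\mathcal R$ is an *equilibrium* if all groups are at rest. Because the trajectory does not converge, every equilibrium can be left. The next lemma shows that this can be done without splitting groups.

**Lemma 10.** *At every equilibrium $(e,s)\in\mathcal R$, some group is tied with a class of thresholds and can be gathered across it. The result is a state of $\mathcal R$ in which that group is at rest and the other positions are unchanged. We call this transition an* escape.

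*Proof.* It suffices to find an update from the positions $e$ that displaces a member of a group $A$, and gives a state agreeing with $s$ on all pairs not involving $A$. Indeed, suppose this update goes right. Then $W_A$ excludes the single class located at $e_A$, so every window of a member of $A$ at $e$ contains $W_A$. Lemma 4(b) makes $A$ ripe. Lemma 6, the argument for Lemma 7(b), and Lemma 7(c) place the gathered state in $\mathcal R$.

If at most one group is located at a threshold, Lemma 3(b) supplies such an update. Assume now that at least two groups are. Let $O$ be the open set of points with sign pattern $s$, and choose $x^m\in\Omega\cap O$ tending to $e$. Since $e$ has ties, $x^m\ne e$. Inside $O$, updates act on $\xi=x-e$ by
$$\xi_i\leftarrow\frac1k\sum_{j\text{ seen by }W_i}\xi_j,$$
and so do not increase $\|\xi\|_\infty$.

*Case 1: for every $m$, some sequence of updates from $x^m$ leaves $O$.* Let $i$ be the agent whose update first leaves $O$. Keep updating $i$ until it uses a window other than its window in $s$, or the point has no ties. While $i$ uses its old window, it moves strictly monotonically. So the point stays outside $O$, and the procedure stops. Let $m\to\infty$ along a subsequence on which all discrete data are constant.

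If $i$ used another window, the limit of that step is the required update. Otherwise we obtain a state $(e,s')$ without zero signs, where $s'\ne s$ and the differences all involve $i$. If the window of $i$ has changed, update $i$.

If it has not, the changed pairs consist of other agents and thresholds owned by $i$. These agents belong to a single group. Otherwise one group would be tied with the entry of $i$ and another with its exit. Both ties would have the same sign in $s$, because $i$ moved in one direction. Their windows would then differ by $g+1$ classes, contrary to Lemma 9. We may therefore update one of these agents.

*Case 2: for some $m$, no sequence of updates from $x^m$ leaves $O$.* Freezing an agent $j$ and updating the others cyclically makes $\xi$ tend to $\xi_j\eta^j$. Here $\eta^j_j=1$, and for $l\ne j$ the value $\eta^j_l$ is $1/k$ times the sum of $\eta^j$ over the agents seen by $l$. Since adjacent groups see each other, $\eta^j>0$. The largest $\eta^j_l$ with $l\ne j$ is at most $1/(k-\nu+1)\le1/2$. If some $\eta^j_l$ equals $1/2$, the defining equations force $\nu=k-1$, and every agent other than $j$ sees everybody.

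Starting with an agent for which $\xi_j\neq0$, we can give all coordinates of $\xi$ the same sign. By symmetry, take it to be positive. It then stays positive.

Let $i$ be tied at $e$ with a threshold of $j$. The sign of this pair in $s$ is the sign of $2\xi_i-\xi_j$. Freezing $i$ shows that it is positive. Freezing $j$ then shows that $\eta^j_i=1/2$. Thus $i$ sees everybody, the threshold is the entry of $j$, and the group $A$ of $i$ has $c_A=g$.

Only one group has this window. Hence the second tied group $B$ sits at $1/2$, and $c_B=g+1$ because $\xi>0$. It follows that $e_A=1/2-1/k$ and that $j$ is a rightmost agent, at $e_j=1-2/k$.

If $j\notin B$, then $k>4$ and the groups are $A$, $B$ and $\{j\}$. Agent $j$ sees only itself and $B$, so being at rest means $(k-1)(2/k)=|B|/2$. This gives $|B|=4-4/k$, which is not an integer.

So $j\in B$, $k=4$, $\nu=3$, and the only groups are $A$ and $B$. Take the update from Lemma 3(b). If it displaced a member of $A$, that agent would land below $1/4$ and see at most one other agent, contrary to Lemma 8. It therefore displaces a member of $B$. All ties at $e$ involve $B$, so this is the required update. ∎

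## 5 Convergence to an equilibrium

In this section all states belong to $\mathcal R$, and indices denote groups.

Call group $i$ *low* if $c_i=i+\rho$ and *high* if $c_i=i+\rho+1$. Since $c_1<\dots<c_g$, the low groups form an initial segment. A state has *type* $G$ if the low groups are $1,\dots,G$. Positions and type determine the state. Reflection exchanges low and high, and replaces $\rho$ by $g-1-\rho$.

Let $m_i^-<m_i^+$ be the targets for the two windows of $i$, and let $\gamma_i^-,\gamma_i^+$ be the corresponding values of $\gamma$. All four are affine and nondecreasing in the positions. Let $\theta_i(x)$ be the location of class $i+\rho+1$. Then $x_i\le\theta_i$ if $i$ is low, and $x_i\ge\theta_i$ if $i$ is high.

For the group $G_0=g-\rho$, this class is central. For any other $i$, it is owned by a group $J(i)\ne i$, and it consists of entries if $i<G_0$. Different groups have different owners $J(i)$.

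A right move can only enlarge the window of the mover and shrink those of the others. By Lemma 4(a), it either keeps the type or is one of the following.

- A *rise*: the last low group $G$ moves and becomes high. This requires $\gamma_G^-(x)>\theta_G(x)$ before the move, since otherwise the move stops at $\gamma_G^-(x)$ with the same window.
- An *overtaking* of the first high group $G$: the group $J(G)$ moves and $G$ becomes low. This happens exactly when $\theta_G>x_G$ after the move.

In either case no other window changes. An escape to the right also makes the last low group $G$ high, starting from $x_G=\gamma_G^-(x)=\theta_G(x)$.

An *ascent at $G$* is a rise or a right escape of $G$, from a state in which all other groups are at rest. A *descent* is the mirror image. By Lemma 10, every equilibrium admits an ascent or a descent.

Call a group $H$ *switching* if it is low in some state and high in another. Let $S_H$ be the set of groups seen by both of its windows. The following inequality controls how fast its threshold can move.

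**Lemma 11.** *Let $H$ be switching. Let $D\ge0$ satisfy $D_l\le\sum_jw_jD_j$ for all $l\notin S_H$. Then*
$$\theta_H(x+D)-\theta_H(x)\le\frac1{1+w_H}\sum_{l\in S_H}w_lD_l .$$

*Proof.* The set $S_H$ is exactly what one of the two windows sees. By Lemma 8, the groups outside it have weight less than $(1-w_H)/2$. With $\Theta=\sum_jw_jD_j$, we get
$$\Theta\le\sum_{l\in S_H}w_lD_l+\frac{1-w_H}2\,\Theta .$$
The threshold is either fixed or moves by $D_{J(H)}/2\le\Theta/2$, because $J(H)\notin S_H$. ∎

Given $G\in\{1,\dots,g\}$, put $M_l=m_l^-$ for $l<G$ and $M_l=m_l^+$ for $l>G$. Let $\varphi(u)$ solve
$$x_G=u,\qquad x_l=M_l(x)\quad(l\ne G).$$
By (2), these equations define a monotone contraction. Hence $\varphi(u)=\varphi(0)+uh$ with $0\le h_l\le1$. Moreover, if $x_l\ge M_l(x)$ for all $l\ne G$, then $x\ge\varphi(x_G)$. The function $u\mapsto\theta_G(\varphi(u))$ has slope in $[0,1/2]$.

**Lemma 12.** *Let $x$ have type $G$ or $G-1$, with every group other than $A$ at rest. Assume that either $A=G$, or $G<G_0$ and $A=J(G)$. Let $x'\ge x$ have type $G$ and satisfy $x'_l\le M_l(x')$ for $l\ne G$. Then there is a state of type $G$ with positions $\varphi(x'_G)$.*

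*Proof.* Consider the states $z\ge x'$ of type $G$ with $z_G=x'_G$ and $z_l\le M_l(z)$ for $l\ne G$. Choose one maximizing $\sum_lz_l$. Suppose that a group other than $G$ is not at rest. By maximality its move changes the type, so it is $J(H)$ and overtakes $H=G+1$. In particular, $H$ is switching and is at rest in $z$. Let $z'$ be the result of this move, and put $D=z'-x\ge0$.

By Lemma 9, $G\in S_H$. If $A=J(G)$, then $A=G+\rho+1$ and $c_H\in\{A,A+1\}$, so $A\in S_H$ too. In that case $A\ne H$, because $G$ is low in $x'$ and sees $G+1$, which forces $\rho\ge1$.

For $l\notin S_H$ we therefore have $D_l\le M_l(z')-M_l(x)\le\sum_jw_jD_j$. Also,
$$D_H=M_H(z)-M_H(x)\ge\sum_{l\in S_H}w_lD_l .$$
Lemma 11 gives $\theta_H(z')\le\theta_H(x)+D_H\le z'_H$. So $H$ has not been overtaken, a contradiction. ∎

A state is a *subsolution* if no position exceeds its current target. *Supersolutions* are the mirror image.

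**Lemma 13.** *Let $1\le G\le g$. Above any subsolution of type $G-1$ there is a subsolution $z$ of the same type for which one of the following holds:*

1. *$z$ is an equilibrium;*
2. *the move of $G-1$ from $z$ is an ascent;*
3. *only $J(G)$ is not at rest, and its move overtakes $G$.*

*Proof.* Choose $z$ maximizing the sum of the positions. Every available move changes the type, so it is a rise of $G-1$ or an overtaking of $G$. Suppose both are available, and perform the rise first. The window of $J(G)$ is unchanged and its value of $\gamma$ has not decreased, so its move still makes $G$ low. Since $G-1$ remains high, this is impossible. ∎

Still for fixed $G$, let $\alpha$ solve $\alpha=m_G^-(\varphi(\alpha))$. Put $e=\varphi(\alpha)$ and $H=G+1$. A state of type $G$ at $\varphi(u)$ is a subsolution if $u\le\alpha$ and a supersolution if $u\ge\alpha$. Define the compact set
$$Y=\{y\le\alpha:\text{ some state of type }G\text{ has positions }\varphi(y)\}.$$
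For $y\in Y$, monotonicity gives
$$\gamma_G^-(\varphi(y))\le\gamma_G^-(e)=\alpha. \tag{4}$$

**Lemma 14.** *(a) If $Y\ne\emptyset$ and $y=\max Y<\alpha$, the move of $G$ from $\varphi(y)$ is an ascent.*

*(b) If $y\in Y$ and $H$ is a switching group, then $h_H>0$ and*
$$e_H-\theta_H(e)\ge\frac{w_H}{1+w_H}\,h_H(\alpha-y).$$

*(c) Suppose that $u\le\theta_G(\varphi(u))$ and some supersolution of type $G$ lies below $\varphi(u)$. Then either $\alpha\in Y$, or the move of $H$ is a descent from a state $v$ with $e\le v\le\varphi(u)$.*

*Proof.* (a) The move cannot overtake $H$, since $H$ always sees $G$. If it kept the type, it would end in $(y,\alpha]$ by (4). Lemma 12 would then give a larger element of $Y$.

(b) Since $H$ sees $G$, we have $h_H\ge w_G>0$. The vector $D=(\alpha-y)h$ satisfies the hypothesis of Lemma 11, and $D_H\ge\sum_{S_H}w_lD_l$. From $\varphi(y)$ to $e$, group $H$ advances by $D_H$ and its threshold by at most $D_H/(1+w_H)$. The claim follows because $H$ is high at $\varphi(y)$.

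(c) Apply the mirror image of Lemma 13 to obtain a supersolution $v\le\varphi(u)$ of type $G$. By monotonicity, $v\ge e$. The first two alternatives give the conclusion.

In the third, a left move of $J(G)$ leads to $v'$ with $\theta_G(v')<v_G$. However, $v'_l\ge M_l(v')$ for $l\ne G$, so $v'\ge\varphi(v_G)$. Since $v_G\le u$, the slope bound gives $\theta_G(v')\ge\theta_G(\varphi(v_G))\ge v_G$, a contradiction. ∎

We can now exclude oscillation. A group that crosses its threshold may overshoot and have to return, but the overshoot is too small to make the next group cross back.

**Lemma 15.** *There is no ascent, no descent and no equilibrium in $\mathcal R$.*

*Proof.* By symmetry and Lemma 10, it suffices to exclude ascents. Suppose that there is one at $G$, with $G$ least. It starts from $\varphi(y_1)$ for some $y_1\in Y$.

There is also an ascent from $\varphi(y)$, where $y=\max Y$. If $y<\alpha$, this is Lemma 14(a). If $y=\alpha>y_1$, Lemma 14(b) shows that the escape from $e$ cannot be a descent, so it is an ascent. The conditions for a rise or an escape, together with (4), give
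$$\theta_G(\varphi(y))\le\alpha. \tag{5}$$

This ascent produces a subsolution of type $G-1$. Apply Lemma 13 to it, and put $u=z_G>y$. The second alternative is excluded by the choice of $G$.

- In the first alternative, $z=\varphi(u)$ and $u=m_G^+(z)>m_G^-(z)$, so $u>\alpha$. By the choice of $G$, the escape from $z$ is a descent at $G$. Thus $u=\theta_G(\varphi(u))$, and the escape produces a supersolution of type $G$ below $\varphi(u)$.
- In the third alternative, perform the overtaking and apply Lemma 12 with $x=\varphi(y)$ and $A=G$. We obtain a state of type $G$ at $\varphi(u)$. Thus $u\le\theta_G(\varphi(u))$, and $u>\alpha$ by the maximality of $y$.

In both cases $u>\alpha$ and Lemma 14(c) applies. By (5) and the slope bound,
$$u\le\theta_G(\varphi(u))\le\alpha+\tfrac12(u-y),$$
so
$$0<u-\alpha\le\alpha-y. \tag{6}$$
In particular $\alpha\notin Y$. Hence the move of $H$ is a descent from some $v$ with $e\le v\le\varphi(u)$.

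Put $D=v-e$ and $\sigma=\sum_{l\in S_H\setminus\{H\}}w_lD_l$. By (6), $D_H\le h_H(u-\alpha)\le h_H(\alpha-y)$. All groups other than $H$ are at rest in $v$, so Lemma 11 applies. Together with Lemma 14(b), it gives
$$\theta_H(v)\le\theta_H(e)+\frac{w_HD_H+\sigma}{1+w_H}\le e_H+\frac{\sigma}{1+w_H}\le e_H+\frac{\sigma}{1-w_H}\le\gamma_H^+(v).$$
But a move that makes $H$ low requires $\gamma_H^+(v)<\theta_H(v)$. ∎

We are ready for the main result.

**Theorem 16.** *Let $1\le k\le n<3k$, and let the schedule satisfy (1). For every norm on $\mathbb R^d$, every initial configuration and every tie rule, $x(t)$ converges almost surely to an equilibrium. Either the limit is a consensus, or it lies on a segment whose two endpoints each hold at least $k$ agents.*

*Proof.* We use Lévy's conditional Borel–Cantelli lemma [11, §12.15]: if $E_t\in\mathcal F_{t+1}$, then almost surely $E_t$ occurs infinitely often exactly when $\sum_t\mathbb P(E_t\mid\mathcal F_t)=\infty$. Apply it to the events $\{x(t)\in U,\ I(t)=i\}$, for all agents $i$ and all $U$ in a countable base of open sets. By (1), almost every trajectory is rich. Suppose that a rich trajectory does not converge, so that Lemmas 3–15 apply.

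*Up to reflection, there is a subsolution in which $G_0$ is high.* A state minimizing the sum of the positions is a subsolution. Suppose that $G_0$ is low in it, and define $M_l$ using $G=G_0$. Consider the states $z$ in which $G_0$ is low and
$$z_{G_0}\le m_{G_0}^-(z),\qquad z_l\le M_l(z)\quad(l\ne G_0).$$
They form a nonempty compact set. Choose $z$ in it maximizing the sum of the positions.

Every right move stays in this set, except a rise of $G_0$. So that rise is the only right move that could be available. If it were available, $z$ would have type $G_0$ and all other groups would be at rest, giving an ascent. Hence $z$ is a supersolution in which $G_0$ is low. Its mirror image is the required state.

*This leads to a contradiction.* The subsolution has type $G-1$ for some $G\le G_0$. By Lemma 15, only the third alternative of Lemma 13 can hold. In particular $J(G)$ exists, so $G<G_0$. Perform the overtaking and apply Lemma 12 with $A=J(G)$. We obtain a state of type $G$ at some $\varphi(u)$.

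If $u\le\alpha$, then $Y\ne\emptyset$, and Lemma 14(a) yields an equilibrium or an ascent. If $u>\alpha$, Lemma 14(c) yields an equilibrium or a descent. Each outcome contradicts Lemma 15.

Thus every rich trajectory converges. Each agent uses some neighbor set infinitely often, and passing to the limit shows that the limit is an equilibrium. Its description follows from Theorem 2. ∎

For smaller populations, the limit can be described further.

**Corollary 17.** *Under the assumptions of Theorem 16, let $n<8k/3$. Almost surely, the limit is clustered or has an agent exactly at the midpoint of its two extreme opinions. The constant $8/3$ cannot be increased.*

*Proof.* Suppose that the limit is not clustered and has no agent at the midpoint. Identify its hull with $[0,1]$. Let $L$ and $R$ count the agents in $(0,1/2)$ and $(1/2,1)$. By symmetry we may assume $L>0$.

If $y$ is the largest opinion below $1/2$, the equilibrium equation gives $ky\le Ly+2Ry$. Thus $k\le L+2R$, and $R>0$ because $L<k$. Symmetrically, $k\le R+2L$. Adding the two inequalities yields $n\ge2k+L+R\ge8k/3$.

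For sharpness, let $k=3q$. Place $k$ agents at each of $0$ and $1$, and $q$ agents at each of $1/3$ and $2/3$. Then $n=8k/3$. If ties favor the intermediate agents, nobody moves. ∎

## 6 Conclusion

Under random updates, the $k$-nearest-neighbors dynamics converges almost surely whenever the population is too small to contain three clusters. This extends the known range from $n<2k$ to $n<3k$, and covers both polarized and non-clustered limits.

The proof gives no estimate of the convergence time. It relies on having fewer than $k$ agents between two extreme clusters, which forces any two intermediate groups to listen to a common group. For $n\ge3k$ this can fail. Theorem 2 still describes the extreme clusters there, but our argument does not decide the behavior of the remaining agents.
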